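# Instance-Optimal Multi-Fidelity Bandits with Priced Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-fidelity bandits, in which each arm can be sampled at $M$ fidelities with known costs and known bias bounds. Kandasamy et al. (2016) left open the gap between their regret upper and lower bounds for this problem. We close it with an algorithm that intersects bias-corrected confidence bounds. With capital $\Lambda$, its regret is $O(\mathcal C(\ln\Lambda+M))$ for every $\Lambda$ and at most $(1+o(1))\,\mathcal C\ln\Lambda$ asymptotically, where $\mathcal C$ is the instance-dependent coefficient in the lower bound. We show that both terms are necessary, and give a corresponding finite-confidence result for best-arm identification.

## 1 Introduction

Expensive experiments often have cheap approximations. An advertisement can be shown to a small audience, a model can be trained on a fraction of the data, and a controller can be tested in a simulator. The approximations are biased, but they may be good enough to rule out poor candidates. The multi-fidelity bandit [8] models this situation: in each round the learner chooses an arm and a fidelity, and pays the cost of that fidelity.

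The optimal regret in this model has remained unsettled. The lower bound of [8] charges each suboptimal arm to the fidelity that rules it out most cheaply. Their algorithm, MF-UCB, moves through the fidelities according to preset thresholds, and its guarantee can exceed the lower bound by the full ratio of the costs. They pose this gap as an open problem and point out the obstacle: comparing fidelities seems to require the expensive samples that one hopes to avoid. Can a learner pay, for every arm, only what the best fidelity for that arm would cost?

We answer this question with a method that resembles the multi-task algorithm of Zhang and Wang [18]. That algorithm keeps one confidence bound from unbiased data and another from biased data, widens the latter by the known bias, and uses whichever is tighter. It has no switching threshold, so the analysis can charge each decision to the better source. In their setting both bounds come for free. In ours each must be bought, and buying all of them loses a factor of $M$. We show how to approximate their intersection at an *additive* cost. Our contributions are as follows.

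1. We design Priced-UCB, whose regret is $O(\mathcal C(\ln\Lambda+M))$ with a universal constant and whose leading term is exactly $\mathcal C\ln\Lambda$. This resolves the open problem of [8] in favor of their lower bound. We need no assumption relating the costs and biases. The first bound has no dependence on the costs of fidelities that do not appear in $\mathcal C$.

2. We show that no algorithm can avoid the additive term $M\mathcal C$, which is the cost of finding the right fidelities.

3. For best-arm identification, we match the instance-dependent lower bound up to a universal constant and an explicit additive term. The result holds at every confidence level and needs no prior information about the best means. The earlier instance-optimal guarantee [14] is asymptotic.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$, and we set $1/0=\infty$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide only universal constants.

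**Multi-fidelity bandits.** There are $K\ge2$ arms and $M$ fidelities. Fidelity $m$ has a known cost $\lambda_m$ and a known bias bound $\zeta_m\ge0$, with $\zeta_M=0$. We choose the unit of cost so that $1=\lambda_1\le\dots\le\lambda_M$.

Pulling arm $k$ at fidelity $m$ returns an independent sample from a fixed 1-sub-Gaussian distribution with mean $\mu_{k,m}$. The true mean of the arm is $\mu_k:=\mu_{k,M}\in[0,1]$, and
$$|\mu_{k,m}-\mu_k|\le\zeta_m\quad\text{for all }m.$$
An instance is *Gaussian* if all these distributions are normal with variance one.

**Interaction process.** The learner has capital $\Lambda\ge3$ and makes pulls adaptively, at total cost at most $\Lambda$. We write $L=\ln\Lambda$ and let $S_k$ be the total cost of the pulls of arm $k$.

**Suboptimality gaps.** Let $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$. We label the arms so that $\mu_1\ge\mu_2\ge\cdots$. Define
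$$a_{k,m}=\mu_{k,m}+\zeta_m,\qquad \Delta_{k,m}=\mu^\star-a_{k,m}.$$
Thus $a_{k,m}$ is the upper bound on $\mu_k$ that unlimited data at fidelity $m$ would give.

**Performance metrics.** Following [8], the regret is
$$\mathrm{Reg}(\Lambda)=\mathbb E\Big[\Lambda\mu^\star-\sum_k S_k\mu_k\Big]=\sum_k\Delta_k\,\mathbb ES_k+\mu^\star\,\mathbb E\Big[\Lambda-\sum_kS_k\Big].\tag{1}$$
In best-arm identification there is no limit on capital, and the best arm is assumed unique. An algorithm is *$\delta$-correct* if it stops almost surely and returns the best arm with probability at least $1-\delta$. We measure its expected total cost.

**Baseline: MF-UCB.** MF-UCB leaves fidelity $m$ once its confidence radius falls below $\gamma_m=\zeta_m\sqrt{\lambda_m/\lambda_{m+1}}$. Let $m_k$ be the first fidelity with $\Delta_{k,m}>2\gamma_m$, or $M$ if there is none. Under a decay assumption on the biases, the upper bound of [8] has leading term of order
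$$L\sum_{k:\Delta_k>0}\Delta_k\,\frac{\lambda_{m_k}}{\Delta_{k,m_k}^2}.$$
Their lower bound, proved for Bernoulli observations, has the same order with the fraction replaced by $\min_m\lambda_m/(\Delta_{k,m})_+^2$. When $M=2$ and $\Delta_{k,1}=\Delta_k<2\gamma_1$, the two differ by the factor $\lambda_2/\lambda_1$, which can be arbitrarily large.

## 3 Algorithm

Our algorithm gives each arm a *price* $p$, the capital it is willing to spend per unit of log-confidence. Spending $p\ell$ at fidelity $m$ gives an upper confidence bound that fails with probability $e^{-\ell}$ and lies near $a_{k,m}+\sqrt{2\lambda_m/p}$. Intersecting these bounds over all fidelities would cost $Mp\ell$. The location of each bound does not depend on $\ell$, however. We can therefore search for the best fidelity at low confidence and pay for high confidence only once.

**Constructing a priced confidence bound.** Algorithm 1 searches by median elimination [4] and then verifies with fresh samples, as in [10]. Different fidelities are estimated to very different accuracies, so a common additive tolerance cannot be used. Instead, each round slightly reduces a multiplier $\theta_r$ on all the widths.

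> **Algorithm 1: Bound$(k,p,\eta,\ell)$**, for $p\ge2$, $0<\eta\le1/8$ and $\ell\ge\eta^{-3}$.
>
> 1. Set $w_m=\sqrt{2\lambda_m/p}$, $F_1=\{m:2\lambda_m\le p\}$ and $\theta_1=1$.
> 2. For $r=1,2,\dots$, while $|F_r|>1$:
>    - Set $\epsilon_r=\frac\eta8(\frac34)^{r-1}$ and $\beta_r=\frac\eta6 2^{-r}$.
>    - For each $m\in F_r$, pull $(k,m)$ exactly $\lceil p\ln(1/\beta_r)/(\lambda_m\epsilon_r^2)\rceil$ times. Let $\hat\mu_m$ be the mean of these new samples.
>    - Let $F_{r+1}$ contain the $\lceil|F_r|/2\rceil$ fidelities with the smallest scores $\hat\mu_m+\zeta_m+(\theta_r-\epsilon_r)w_m$.
>    - Set $\theta_{r+1}=\theta_r-2\epsilon_r$.
> 3. At the surviving fidelity $m$, take $\lceil p\ell/((1-2\eta)^2\lambda_m)\rceil$ new samples, with mean $\bar X$.
> 4. Return $U=\bar X+\zeta_m+(1-2\eta)w_m$.

By Lemma 2 in Appendix C, there is a universal constant $C_0$ such that a call costs at most
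$$pG(\eta,\ell),\qquad\text{where}\quad G(\eta,\ell)=(1+8\eta)\ell+C_0M\eta^{-3}.$$
We call this amount the *charge* of the call.

**Raising prices optimistically.** An *ascent* has parameters $\eta$ and $\ell$, a ratio $\rho\in(1,2]$, and starting prices $(p_k)$. It sets every index $U_k$ to $+\infty$ and repeats the following step: select an arm $k$ with the largest index, and update
$$U_k\leftarrow U_k\wedge\mathrm{Bound}(k,p_k,\eta,\ell),\qquad p_k\leftarrow\rho p_k.$$

An ascent loses a constant factor by buying bounds at prices that turn out to be too low. To obtain the exact leading constant, we first learn the prices with a cheaper ascent.

> **Algorithm 2: Priced-UCB$(\Lambda)$**
>
> Set $\eta=\frac18\wedge(M/L)^{1/5}$, $\ell_0=M\eta^{-3}$ and $P=e^{\ell_0/2}$.
>
> 1. Run an ascent with $\ell=\ell_0$, $\rho=1+\eta$ and all starting prices equal to $2$. When the selected arm has price above $P$, end the stage without calling Bound. Set $q_k=p_k/(1-4\eta)^2$ for every $k$.
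> 2. Run a new ascent with $\ell=L+\ell_0$, $\rho=2$ and starting prices $(q_k)$.
>
> In either stage, if the charge of a call exceeds the remaining capital, pull the selected arm at fidelity $1$ for as long as possible instead, and stop.

**Identifying the best arm.** Let Bound$^-$ run Algorithm 1 on negated observations and negate the output. It returns a lower confidence bound.

> **Algorithm 3: Priced-ID$(\delta)$**
>
> For $i=1,2,\dots$, run the following trial with fresh samples, $\eta=1/8$ and $\ell=\ell_i:=8^3+\ln((i+3)^3/\delta)$. Abandon the trial if the next call would take the sum of the prices of its calls above $4\cdot2^i$.
>
> 1. Run an ascent with $\rho=2$ and starting prices $2$, until the selected arm $j$ has price above $2^i$.
> 2. Set $Y=\mathrm{Bound}^-(j,2^i,\eta,\ell)$.
> 3. For each $k\ne j$, repeat the ascent's update of $(U_k,p_k)$ while $U_k\ge Y$.
> 4. Return $j$.

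## 4 Performance guarantees

We first define the instance-dependent quantities that appear in our bounds.

**Definition 1.** The *price* of placing arm $k$ below a level $y>\mu_k$ is
$$c_k(y)=\min_m\frac{2\lambda_m}{(y-a_{k,m})_+^2}.$$
For a suboptimal arm, let $c_k=c_k(\mu^\star)$. Define $\mathcal C=\sum_{k:\Delta_k>0}\Delta_kc_k$.

In analogy with [16, 18], call a suboptimal arm $k$ *subpar at fidelity $m$* if $\Delta_k\ge4\zeta_m$. Let $m(k)$ be the cheapest such fidelity.

**Lemma 1.** (1) If $\mu_k<y\le\mu_k+1$, then $2\le c_k(y)\le2\lambda_M/(y-\mu_k)^2$, and every minimizing fidelity satisfies $2\lambda_m\le c_k(y)$. (2) For every suboptimal arm, $c_k\le8\lambda_{m(k)}/\Delta_k^2$.

The price refines the subpar notion, since it also captures arms that a cheap fidelity rules out by a margin far smaller than its bias bound. All proofs are in the appendix.

### 4.1 Upper bounds

**Theorem 1 (Gap-independent upper bound).** Priced-UCB satisfies
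$$\mathrm{Reg}(\Lambda)\lesssim1+\sqrt{(L+M)\,\Lambda\sum_{k:\Delta_k>0}\lambda_{m(k)}}.$$

In the corresponding bound for a learner that uses only the top fidelity, every arm contributes $\lambda_M$. Our main result is the following.

**Theorem 2 (Gap-dependent upper bound).** For every instance, every $\Lambda\ge3$ and every suboptimal arm $k$, Priced-UCB satisfies
$$\mathbb ES_k\le c_k\Big(L+O\big(M+M^{1/5}L^{4/5}+[L\wedge\ln^{5/3}(K\lambda_Mc_k)]\big)\Big).$$
Consequently,
$$\mathrm{Reg}(\Lambda)\lesssim1+\mathcal C\,(\ln\Lambda+M)\qquad\text{and}\qquad\limsup_{\Lambda\to\infty}\frac{\mathrm{Reg}(\Lambda)}{\ln\Lambda}\le\mathcal C.$$

Bernoulli observations are 1-sub-Gaussian, so Theorem 2 matches the order of the lower bound in [8] on every arm. By contrast, an algorithm that tries every arm even once at the top fidelity has regret at least $\lambda_M\sum_k\Delta_k$, which can exceed our entire bound by an arbitrary factor.

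If $\Lambda$ is unknown, run Priced-UCB successively with capitals $\exp(2^iM)$, for $i\ge1$. The last run to begin has $2^iM\lesssim L+M$, and less than $\lambda_M$ capital is left unspent. Summing the bounds on $\mathbb ES_k$ gives regret $O(\mathcal C(L+M))+\lambda_M$.

For identification, define
$$c_1^-(y)=\min_m\frac{2\lambda_m}{(\mu_{1,m}-\zeta_m-y)_+^2},\qquad \mathcal D=\inf_{\mu_2<y<\mu_1}\Big(c_1^-(y)+\sum_{k\ge2}c_k(y)\Big).$$

**Theorem 3 (Identification upper bound).** For $\delta\in(0,1/4]$, Priced-ID is $\delta$-correct and has expected cost
$$O\big(\mathcal D\,(\ln(1/\delta)+M+\ln\ln\mathcal D)\big).$$

### 4.2 Lower bounds

An algorithm is *consistent* if its regret is $o(\Lambda^\alpha)$ for every $\alpha>0$ on every Gaussian instance.

**Theorem 4 (Gap-dependent lower bounds).** Fix a Gaussian instance.

1. If $\mu^\star<1$, every consistent algorithm has $\liminf_{\Lambda\to\infty}\mathrm{Reg}(\Lambda)/\ln\Lambda\ge\mathcal C$.
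2. If the best arm is unique and $\delta\le1/4$, every $\delta$-correct algorithm has expected cost at least $\frac12\mathcal D\ln\frac1{2.4\delta}$.

Item 1 is the Gaussian form of the bound in [8], and item 2 is an explicit relaxation of the bound in [14]. We include short proofs to fix the constants. The next lower bound is new.

**Theorem 5 (Cost of finding the fidelity).** Let $K\ge8$ and $M\ge2$. Suppose that $\zeta_m>0$ for $m<M$ and that $\lambda_M\ge(M-1)\lambda_{M-1}$. Fix a sufficiently small $\Delta>0$ and let $c=2\lambda_{M-1}/\Delta^2$. There is a finite family of Gaussian instances, each with one optimal arm and $K-1$ arms of gap $\Delta$ and price $c$, with the following properties.

1. For every $\Lambda\ge KMc$, every algorithm has $\mathrm{Reg}(\Lambda)\gtrsim M\mathcal C$ on some instance in the family.
2. For $\delta\le1/4$, every $\delta$-correct algorithm has expected cost $\gtrsim KMc$ on some instance in the family. If $\lambda_{M-1}=1$, $\lambda_M=M-1$ and $K\ge M$, this is $\gtrsim M\mathcal D$.

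For example, take $K=8$, $\lambda_{M-1}=1$, $\lambda_M=M-1$ and $\zeta_m=1/4$ for $m<M$. The proof then allows $\Delta$ to be an absolute constant. At $\Lambda=KMc$ we have $\ln\Lambda=\ln M+O(1)$, so the additive term dominates. Neither term of $\mathcal C(\ln\Lambda+M)$ can therefore be reduced in order.

## 5 Related Work

**Multi-fidelity bandits.** Work after [8] has mostly concerned identification. Poiani et al. [13] give an elimination algorithm that switches fidelities at thresholds. Wang et al. [15] search for the fidelity with the best ratio of cost to squared gap, using bounds on the two best means as inputs. They also study a different notion of regret. Poiani et al. [14] attain the exact optimal constant for identification as $\delta\to0$. Theorem 3 gives up a constant factor in that limit in exchange for an explicit guarantee at every $\delta$. Continuous domains are studied in [5, 9].

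**Learning from biased data.** Intersections of bias-corrected confidence bounds appear in multi-task RL [18], in bandits with offline data [2], and in the index of MF-UCB itself. Related uses of a known bias bound appear in multi-task bandits [16] and hybrid RL [17]. Our contribution is a way to buy an approximate intersection, together with a characterization of its cost.

**Other related techniques.** General methods for structured bandits [3, 6] suggest that the asymptotic constant should be attainable. They estimate the whole model, which here means sampling every arm at every fidelity, so they do not give the finite-capital bound of Theorem 2. With a known threshold and equal costs, ruling out one arm is the testing problem of [12]. Besides median elimination [4] and verification [10], we borrow geometrically growing batches from UCB2 [1]. Using a preliminary stage to obtain an exact constant is in the spirit of [7].

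## 6 Conclusion and Future Directions

We have shown that a multi-fidelity learner can pay, for each suboptimal arm, only the logarithmic cost of the best fidelity for that arm. Up to constants, not knowing this fidelity adds $M$ to $\ln\Lambda$, and this addition is unavoidable in general.

Some refinements remain. Our leading constant is exact for Gaussian observations and known capital. For Bernoulli observations or unknown capital, we match the order of the lower bound of [8] but do not determine the constant. We have not optimized the universal constants, which are large, and we do not claim that the term $M^{1/5}L^{4/5}$ is necessary. Another direction is RL with several simulators, where the fidelity also affects which states can be reached.

## A Proof of Lemma 1

The bias constraint gives $\mu_k\le a_{k,m}\le\mu_k+2\zeta_m$. For $y\le\mu_k+1$ we therefore have $y-a_{k,m}\le1$, so the $m$-th term in the definition of $c_k(y)$ is at least $2\lambda_m\ge2$. The $M$-th term equals $2\lambda_M/(y-\mu_k)^2$. This proves item 1.

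For item 2, $\Delta_{k,m(k)}\ge\Delta_k-2\zeta_{m(k)}\ge\Delta_k/2$. ∎

## B Additional Definitions Used in the Proofs

Fix an ascent and condition on its starting prices. If arm $k$ starts at $q$, its successive calls have prices $q,\rho q,\rho^2q,\dots$, and each uses fresh samples. We may therefore draw the transcripts of all these calls in advance, independently across calls and arms. The algorithm reveals an initial segment of each sequence. We speak of the *outputs* of an arm whether or not they are revealed.

For a level $y$, define two quantities:

1. $\pi_k(y)$ is the price of the first call of arm $k$ whose output is less than $y$.
2. $T_k(y)$ is the sum of the prices of its calls up to and including that one.

We will use the following observation repeatedly.

**(O)** As long as all revealed outputs of arm 1 are at least $\mu^\star$, the ascent does not select an arm that has already returned an output below $\mu^\star$.

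When Priced-UCB replaces a call by pulls at fidelity 1, it spends less than the charge of that call. Hence $S_k$ is at most the sum of the charges of the calls requested for arm $k$. If the capital runs out in stage 1, we define $q_k$ by completing that stage on the pre-drawn transcripts. Counting these extra calls only increases our bounds.

## C Proof of the Upper Bounds

**Proof outline.** Section C.1 analyzes a single call to Bound. Section C.2 bounds the prices paid during an ascent. Sections C.3 and C.4 deduce the regret and identification guarantees.

### C.1 Validity and tightness of the confidence bounds

**Lemma 2.** Let $U$ be the output of Bound$(k,p,\eta,\ell)$.

(a) For a suitable universal $C_0$, the call always costs at most $pG(\eta,\ell)$.

(b) $\mathbb P(U<\mu_k)\le e^{-\ell}$.

(c) If $\mu_k<y\le\mu_k+1$ and $p\ge c_k(y)$, then $\mathbb P(U\ge y)\le\eta$.

(d) If $k$ is suboptimal and $p\le(1-4\eta)^2c_k$, then $\mathbb P\big(U<\mu^\star+\eta\sqrt{2/c_k}\big)\le e^{-\eta^2\ell}$.

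*Proof.* Write $a_m=a_{k,m}$. For $x>0$, the error of a mean of $n$ samples at fidelity $m$ is at least $xw_m$ with probability at most
$$\exp(-nx^2w_m^2/2)=\exp(-nx^2\lambda_m/p).\tag{2}$$
The same bound holds for the lower tail.

**(a)** If round $r$ is executed, then $2\le|F_r|\le\lceil M/2^{r-1}\rceil$, so $|F_r|\le4M2^{-r}$. Since $\lambda_m\le p/2$ on $F_1$, each fidelity costs at most $2p\ln(1/\beta_r)/\epsilon_r^2$ in this round. The total cost of step 2 is therefore at most a constant times
$$\frac{Mp}{\eta^2}\sum_{r\ge1}\Big(\frac89\Big)^r\Big(r+\ln\frac1\eta\Big)\lesssim\frac{Mp}{\eta^3}.$$
Step 3 costs at most $p\ell/(1-2\eta)^2+p/2\le(1+8\eta)p\ell+p/2$.

**(b)** Condition on step 2 and let $m$ be the survivor. Then
$$U=a_m+Z+(1-2\eta)w_m,$$
where $Z$ is the error of the final sample mean. By (2),
$$\mathbb P\big(Z<-(1-2\eta)w_m\big)\le e^{-\ell},\qquad\mathbb P(\pm Z\ge\eta w_m)\le e^{-\eta^2\ell}.\tag{3}$$
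The first inequality and $a_m\ge\mu_k$ give (b).

**(c)** Define $\phi_r=\min_{m\in F_r}(a_m+\theta_rw_m)$. By Lemma 1, a fidelity attaining $c_k(y)$ belongs to $F_1$. It satisfies $a_m+w_m\le y$, so $\phi_1\le y$.

We claim that, conditionally on $F_r$, we have $\phi_{r+1}\le\phi_r$ with probability at least $1-3\beta_r$. Let $m^\ast$ attain $\phi_r$, and call $m\in F_r$ *bad* if $a_m+\theta_{r+1}w_m>\phi_r$. Note that $m^\ast$ is not bad.

By (2), the score of $m^\ast$ is at most $\phi_r$, except with probability $\beta_r$. A bad fidelity has score at most $\phi_r$ only if its estimation error is below $-\epsilon_rw_m$, which has probability at most $\beta_r$. By Markov's inequality, fewer than $|F_r|/2$ bad fidelities have such a score, except with probability $2\beta_r$.

Outside these two exceptional events, $F_{r+1}$ contains a fidelity that is not bad. Otherwise $m^\ast$ would have been discarded, and all $\lceil|F_r|/2\rceil$ survivors would be bad with scores at most $\phi_r$. This proves the claim.

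We have $\sum_r3\beta_r=\eta/2$ and $\theta_r\ge1-2\sum_s\epsilon_s=1-\eta$. So with probability at least $1-\eta/2$, the final survivor satisfies $a_m+(1-\eta)w_m\le y$. If also $Z<\eta w_m$, then $U<y$. By (3), the total failure probability is at most $\eta/2+e^{-1/\eta}\le\eta$.

**(d)** By the definition of $c_k$, every fidelity satisfies
$$\mu^\star-a_m\le\sqrt{2\lambda_m/c_k}\le(1-4\eta)w_m.$$
If $Z>-\eta w_m$, it follows that $U>\mu^\star+\eta w_m\ge\mu^\star+\eta\sqrt{2/c_k}$. Now apply (3). ∎

Parts (a)–(c) do not use the range of the means, so their mirror images hold for Bound$^-$.

### C.2 Bounding the prices

**Lemma 3.** Suppose arm $k$ starts an ascent at price $q$. Let $\mu_k<y\le\mu_k+1$ and $c=c_k(y)$.

1. If $q\ge c$, then $\mathbb ET_k(y)\le(1+4\eta)q$.
2. If $q\le c$, then $\mathbb E\pi_k(y)\le(1+4\eta)\rho c$ and $\mathbb ET_k(y)\le\big(1+4\eta+\frac1{\rho-1}\big)\rho c$. For $\rho=2$, the last bound is at most $5c$.

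*Proof.* Let $\bar q$ be the first price in the sequence that is at least $c$. Then $\bar q=q$ in case 1, and $\bar q\le\rho c$ in case 2.

By Lemma 2(c) and independence, the first $i$ outputs starting from price $\bar q$ are all at least $y$ with probability at most $\eta^i$. Consider the sum of the prices from $\bar q$ through the first such call with output below $y$. Its expectation is at most
$$\bar q\sum_{i\ge0}(\rho\eta)^i\le(1+4\eta)\bar q,$$
and the sum is at least $\pi_k(y)$. In case 1 there are no earlier prices. In case 2 the earlier prices sum to at most $\bar q/(\rho-1)$. ∎

### C.3 Concluding the regret bounds

**Proof of Theorem 2.** Fix a suboptimal arm $k$ and set $B=\ell_0/\eta=M\eta^{-4}$. The choice of $\eta$ gives $L\le M\eta^{-5}$, and
$$\eta L\le B,\qquad B\lesssim M+M^{1/5}L^{4/5},\qquad \eta^{-1}\le\ell_0^{1/3},\qquad B\le\ell_0^{4/3},\qquad L\le\ell_0^{5/3}.\tag{4}$$
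The charges per unit price in the two stages therefore satisfy
$$G_0:=G(\eta,\ell_0)\lesssim\ell_0,\qquad G_1:=G(\eta,L+\ell_0)\le L+O(B).$$

*Step 1: the cost of stage 1.* Calls in this stage have prices in $[2,P]$. Since $\ln(1+\eta)\ge\eta/2$, there are at most $B$ such prices for each arm.

Let $E_0$ be the event that all outputs of arm 1 at these prices are at least $\mu^\star$. By Lemma 2(b), $\mathbb P(E_0^c)\le Be^{-\ell_0}$. On $E_0$, observation (O) bounds the charges of arm $k$ by $G_0T_k(\mu^\star)$. On $E_0^c$ they are at most $G_0BP$. By Lemma 3(2) and (4), the expected charge of arm $k$ in stage 1 is at most
$$O(G_0c_k/\eta)+G_0B^2e^{-\ell_0/2}\lesssim Bc_k.\tag{5}$$

*Step 2: the learned price is not too high.* At the end of stage 1 we always have $p_k\le2P$. On $E_0$ we also have $p_k\le(1+\eta)\pi_k(\mu^\star)$. Hence, by Lemma 3(2) and (4),
$$\mathbb Eq_k\le\frac{(1+\eta)^2(1+4\eta)c_k+2Be^{-\ell_0/2}}{(1-4\eta)^2}\le(1+O(\eta))\,c_k.\tag{6}$$

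*Step 3: the learned price is rarely too low.* Let $\Gamma=K\lambda_Mc_k$. We show that
$$\ell_0\ge8\ln\Gamma\quad\Longrightarrow\quad\mathbb P(q_k<c_k)\lesssim\eta.\tag{7}$$

Put $\xi=\eta\sqrt{2/c_k}\le1$. If $q_k<c_k$, then every call to arm $k$ in stage 1 had price below $(1-4\eta)^2c_k$. By Lemma 2(d), the probability that any stage-1 output of arm $k$ at such a price is below $\mu^\star+\xi$ is at most
$$Be^{-\eta^2\ell_0}\le\eta\,(M/\eta)^5e^{-M/\eta}\lesssim\eta.$$

Outside that event, $q_k<c_k$ implies $U_k\ge\mu^\star+\xi$ at the end of the stage. The arm $j$ whose selection ends the stage has the largest index, and it has been called at every price in its sequence up to $P$. All these outputs are therefore at least $\mu^\star+\xi\ge\mu_j+\xi$.

By Lemma 1,
$$c_j(\mu_j+\xi)\le\lambda_Mc_k/\eta^2\le e^{\ell_0/4}=\sqrt P,$$
where we used $\lambda_Mc_k\le e^{\ell_0/8}$ and $\eta^{-2}\le\ell_0/8\le e^{\ell_0/8}$. The interval $[\sqrt P,P]$ contains at least $\lfloor\ell_0/(4\eta)\rfloor\ge\ell_0$ prices of the sequence. By Lemma 2(c), independence and a union bound, the probability that some arm $j$ has all these outputs at least $\mu_j+\xi$ is at most $K\eta^{\ell_0}\le\eta$. This proves (7).

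If the hypothesis of (7) fails, then (4) gives $L\lesssim\ln^{5/3}\Gamma$. In both cases,
$$L\,\mathbb P(q_k<c_k)\lesssim B+(L\wedge\ln^{5/3}\Gamma).\tag{8}$$

*Step 4: the cost of stage 2.* Completed calls have prices in $[2,\Lambda]$, so arm 1 completes at most $\log_2\Lambda$ of them. Let $E_1$ be the event that its first $\lfloor\log_2\Lambda\rfloor$ outputs in this stage are at least $\mu^\star$. By Lemma 2(b) and (4), the contribution of $E_1^c$ to $\mathbb ES_k$ is at most
$$\Lambda\,(\log_2\Lambda)\,e^{-L-\ell_0}\lesssim1.$$

On $E_1$, observation (O) bounds the charges of arm $k$ by $G_1T_k(\mu^\star)$. Apply Lemma 3 conditionally on the starting prices, and then use (4), (6) and (8):
$$\begin{aligned}G_1\,\mathbb ET_k(\mu^\star)&\le G_1\big((1+4\eta)\,\mathbb Eq_k+5c_k\,\mathbb P(q_k<c_k)\big)\\&\le c_k\Big(L+O\big(B+(L\wedge\ln^{5/3}\Gamma)\big)\Big).\end{aligned}$$

Adding (5) proves the bound on $\mathbb ES_k$. The algorithm leaves less than one unit of capital unspent, and $M^{1/5}L^{4/5}\le M+L$. Both regret statements now follow from (1). ∎

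**Proof of Theorem 1.** Theorem 2 and Lemma 1(2) give $\Delta_k^2\,\mathbb ES_k\lesssim\lambda_{m(k)}(L+M)$. Therefore
$$\Delta_k\,\mathbb ES_k\lesssim\sqrt{\lambda_{m(k)}(L+M)\,\mathbb ES_k}.$$
Sum over the suboptimal arms, and apply the Cauchy–Schwarz inequality, $\sum_kS_k\le\Lambda$ and (1). ∎

### C.4 Proof of Theorem 3

*Correctness.* In trial $i$, each arm receives at most $i+2$ calls to Bound. If the trial returns $j\ne1$, then $U_1<Y$. So either one of the first $i+2$ outputs of arm 1 is below $\mu_1$, or $Y>\mu_j$. The call that produces $Y$ uses fresh samples after $j$ is chosen. By Lemma 2(b) and its mirror image, the total error probability is at most $\sum_{i\ge1}(i+3)e^{-\ell_i}\le\delta$.

*Cost.* Choose $y\in(\mu_2,\mu_1)$ with $c_1^-(y)+\sum_{k\ge2}c_k(y)\le2\mathcal D$, and let $i_0=\lceil\log_2(320\mathcal D)\rceil$. In a trial $i\ge i_0$, consider three events.

1. The first $i+2$ outputs of arm 1 are at least $\mu_1$. By Lemma 2(b), this fails with probability at most $1/16$.
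2. $\sum_{k\ge2}T_k(y)\le2^{i-1}$. By Lemma 3(2), the sum has expectation at most $10\mathcal D$, so this fails with probability at most $1/16$.
3. The output of Bound$^-(1,2^i,\eta,\ell_i)$, also drawn in advance, exceeds $y$. By the mirror image of Lemma 2(c), this fails with probability at most $1/8$.

Suppose all three hold. By (O) and $y<\mu_1$, a suboptimal arm is selected only at prices at most $\pi_k(y)\le2^{i-1}$. Step 1 thus ends with $j=1$, and step 2 gives $Y>y$.

Across steps 1 and 3, the prices of the calls to suboptimal arms sum to at most $2^{i-1}$. Those of arm 1, including step 2, sum to at most $3\cdot2^i$. The trial is therefore not abandoned, and it returns an arm.

It follows that trial $i\ge i_0$ is reached with probability at most $4^{-(i-i_0)}$. In particular, the algorithm stops almost surely. Trial $i$ costs at most
$$4\cdot2^i\,G(1/8,\ell_i)\lesssim2^i\big(\ln(1/\delta)+M+\ln(i+3)\big).$$
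Summing over $i$ gives expected cost $O\big(2^{i_0}(\ln(1/\delta)+M+\ln(i_0+3))\big)$. Since $\mathcal D\ge4$, this is the stated bound. ∎

## D Proof of the Lower Bounds

### D.1 Auxiliary lemma

Let $\mathrm{kl}$ denote the binary relative entropy. The following is [11, Lemma 1], with each pair $(k,m)$ treated as an arm.

**Lemma 4 (Change of measure).** Run an algorithm on Gaussian instances with means $\mu$ and $\mu'$, up to an almost surely finite stopping time. Let $N_{k,m}$ count the pulls of $(k,m)$. For every event $A$ determined by that time,
$$\frac12\sum_{k,m}\mathbb E_\mu[N_{k,m}]\,(\mu_{k,m}-\mu'_{k,m})^2\ge\mathrm{kl}\big(\mathbb P_\mu(A),\mathbb P_{\mu'}(A)\big).$$

We also use three standard inequalities:

- Pinsker: $\mathrm{kl}(x,x')\ge2(x-x')^2$.
- Bretagnolle–Huber: $x+(1-x')\ge\frac12e^{-\mathrm{kl}(x,x')}$.
- If $x\ge1-\delta$ and $x'\le\delta\le1/4$, then $\mathrm{kl}(x,x')\ge\ln\frac1{2.4\delta}$ [11].

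### D.2 Proof of Theorem 4

To *raise arm $k$ to* $y\in[\mu_k,1]$, replace each $\mu_{k,m}$ by $\max(\mu_{k,m},y-\zeta_m)$. The new true mean is $y$, and all bias constraints still hold. This change contributes
$$I_k(y)=\frac12\sum_m\mathbb E[N_{k,m}]\,(y-a_{k,m})_+^2$$
to the left side of Lemma 4. For $y>\mu_k$, Definition 1 gives $\mathbb ES_k\ge c_k(y)I_k(y)$.

Similarly, we *lower arm 1 to* $y$ by replacing each $\mu_{1,m}$ by $\min(\mu_{1,m},y+\zeta_m)$. This contributes
$$I_1^-(y)=\frac12\sum_m\mathbb E[N_{1,m}]\,(\mu_{1,m}-\zeta_m-y)_+^2,$$
and $\mathbb ES_1\ge c_1^-(y)I_1^-(y)$ for $y<\mu_1$.

**Item 1.** Raise a suboptimal arm $k$ to $y\in(\mu^\star,1]$, and let $A=\{S_k\ge\Lambda/2\}$. By (1), the regrets on the original and modified instances are at least $\Delta_k\Lambda\,\mathbb P(A)/2$ and $(y-\mu^\star)\Lambda\,\mathbb P'(A^c)/2$, respectively.

Consistency gives $\mathbb P(A)+\mathbb P'(A^c)=o(\Lambda^{\alpha-1})$ for every $\alpha>0$. Lemma 4 and the Bretagnolle–Huber inequality then imply $\liminf I_k(y)/L\ge1$. Thus $\liminf\mathbb ES_k/L\ge c_k(y)$. Let $y\downarrow\mu^\star$, multiply by $\Delta_k$ and sum over $k$.

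**Item 2.** We may assume that the expected cost is finite, so the functions above are continuous. Put $h=\ln\frac1{2.4\delta}$.

For $y\in(\mu_2,\mu_1)$ and $k\ge2$, lower arm 1 to $y$ and raise arm $k$ to slightly above $y$. Arm $k$ is then the unique best arm. Lemma 4 and continuity give
$$I_1^-(y)+I_k(y)\ge h\qquad\text{for all }y\in[\mu_2,\mu_1]\text{ and }k\ge2.$$

Since $I_2(\mu_2)=0$, we have $I_1^-(\mu_2)\ge h$. Also $I_1^-(\mu_1)=0$. Some $y\in(\mu_2,\mu_1)$ therefore has $I_1^-(y)=h/2$, and then $I_k(y)\ge h/2$ for all $k\ge2$. Hence
$$\sum_k\mathbb ES_k\ge\frac h2\Big(c_1^-(y)+\sum_{k\ge2}c_k(y)\Big)\ge\frac h2\,\mathcal D.\qquad∎$$

### D.3 Proof of Theorem 5

**Construction.** Set $\tau=(M-1)c/128$ and $\Lambda_0=K\tau/4$. Take $\Delta$ small enough that
$$\Delta\le\tfrac12,\qquad\Delta\le2\min_{m<M}\zeta_m,\qquad\lambda_M\le\tau/4.$$
For $m<M$, let $d_m=\sqrt{2\lambda_m/c}\le\Delta$. We use three kinds of arms.

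- A *blank* arm has true mean $\frac12$, and mean $\frac12+\Delta-\zeta_m$ at each fidelity $m<M$.
- A *good* arm is a blank arm whose top-fidelity mean is raised to $\frac12+\Delta$.
- An arm *marked at* $m<M$ is a blank arm whose mean at fidelity $m$ is lowered by $d_m$.

The bias constraints hold because $d_m\le\Delta\le2\zeta_m$. The family consists of all instances with one good arm and $K-1$ marked arms. In such an instance, a marked arm has gap $\Delta$ and price $\min(2\lambda_m/d_m^2,\ 2\lambda_M/\Delta^2)=c$.

**Some arm is neglected.** Call the longest initial sequence of pulls with total cost at most $\Lambda_0$ the *prefix* of a run. Let $A_j$ be the event that the prefix spends more than $\tau$ on arm $j$. For identification, also include in $A_j$ the runs that stop within the prefix and return $j$.

Every run satisfies $\sum_j\mathbf 1(A_j)\le K/4+1\le3K/8$. Let $\mathbb P_0$ be the law of the run when all $K$ arms are marked independently and uniformly. Then some arm $j$ has $\mathbb P_0(A_j)\le3/8$.

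**Changing that arm.** Fix the marks of the other arms. Stop the run just before the first pull that would take the total cost above $\Lambda_0$ or the cost of arm $j$ above $\tau$, or when the algorithm itself stops. Given the algorithm's internal randomness, $A_j$ is determined at this time.

Apply Lemma 4 with arm $j$ blank in the first instance. If arm $j$ is marked at $m$ in the second, the left side equals $\mathbb E[N_{j,m}]\lambda_m/c$. Its average over $m<M$ is at most
$$\frac{\tau}{(M-1)c}=\frac1{128}.$$
If arm $j$ is good in the second instance, the left side is at most
$$\frac\tau{\lambda_M}\cdot\frac{\Delta^2}2=\frac{\tau\lambda_{M-1}}{\lambda_Mc}\le\frac1{128}.$$

By the Pinsker and Jensen inequalities, replacing a uniformly marked arm $j$ by a good arm changes the probability of $A_j$ by at most $\frac1{16}+\frac1{16}$. Averaging over the other marks, some instance in the family has good arm $j$ and $\mathbb P(A_j)\le1/2$.

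**Item 1.** Suppose $A_j$ fails. If the run continues beyond the prefix, then the prefix costs more than $\Lambda_0-\lambda_M$, of which at most $\tau$ goes to arm $j$. If it does not continue, then $S_j\le\tau$, while $\Lambda\ge\Lambda_0$. In both cases,
$$\Lambda-S_j\ge\Lambda_0-\lambda_M-\tau\ge\frac{(K-5)\tau}4\ge\frac{3K\tau}{32}.$$
By (1) and $\mathcal C=(K-1)\Delta c$,
$$\mathrm{Reg}(\Lambda)\ge\Delta\,\mathbb E[\Lambda-S_j]\ge\frac{3K\tau\Delta}{64}\gtrsim M\mathcal C.$$

**Item 2.** With probability at least $1/2-\delta\ge1/4$, the algorithm returns $j$ and $A_j$ fails. Its total cost then exceeds $\Lambda_0$. The expected cost is therefore at least $\Lambda_0/4\gtrsim KMc$.

Finally, suppose $\lambda_{M-1}=1$ and $\lambda_M=M-1$, so that $d_m=\Delta$ for all $m<M$. The level $y=\frac12+\frac\Delta2$ gives
$$\mathcal D\le4(M-1)c+4(K-1)c,$$
which is at most $8Kc$ when $K\ge M$. ∎
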